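# No Margin Scale Makes the Unified Bellman Operator Globally Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao et al. (2026) learn safety and task performance together by truncating a task backup with the safety value of the current greedy policy. They prove convergence to a safe optimal controller when the safety margin is scaled by a large enough factor $K$, provided that the iterates accumulate near the safe configuration set. We show that no choice of $K$ removes this proviso. We construct one finite game that meets all their other hypotheses and traps their synchronous tabular recursion, for every discount $\gamma$ close enough to one and every $K$ above their threshold. In the trap, the controller forever chooses immediate failure with no reward over a safe action with maximal reward. When failure states are absorbing, a finite scale does suffice under regular step sizes, and its worst-case order is $R_{\max}/(1-\gamma)^2$. This exceeds their threshold by a factor of order $1/(1-\gamma)$.

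## 1 Introduction

A safe learning rule should eventually stop choosing an action that is certain to fail. Ordinary Q-learning does so when failure is terminal and carries a large enough penalty (Massiani et al., 2023). Reachability methods instead learn a separate safety value (Fisac et al., 2019), whose limits as a certificate are studied by Theiler and Kantaros (2026).

Rao et al. (2026) combine the two values in a *joint Bellman operator*. A fast critic evaluates the safety of the greedy policy and caps the targets of a slow joint critic. Their convergence result (their Theorem 4) is conditional: the limit set of the joint critic is assumed to lie in a region where every greedy policy is already safe. One might expect a larger margin scale to make this assumption unnecessary. Our results leave their theorem intact and show that this expectation is false.

Earlier examples of cycling have other causes. Policy iteration with full steps can cycle in games (van der Wal, 1978) and under hard safety thresholds (Lee et al., 2022). Optimistic policy iteration converges with synchronous updates and vanishing steps (Tsitsiklis, 2002), and the recent counterexamples rely on unequal update frequencies (Chen, 2026; Oliviers and Vinnicombe, 2026). Our example has synchronous updates and vanishing steps, and its safety critic flags the unsafe action under every policy. We know of no earlier counterexample for the joint operator.

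We make three contributions.

**No sufficient scale in general.** A fixed game with 408 states has an unsafe trap at every scale above the threshold of Rao et al., for all $\gamma$ near one (Theorem 1).

**A quadratic lower bound.** With absorbing failure states, traps exist up to scale $\Omega(R_{\max}/(1-\gamma)^2)$ (Theorem 2).

**Tightness.** With absorbing failure states, a scale of that order gives convergence from every initialization (Theorem 3).

## 2 Preliminaries

### 2.1 Definitions and Notations

A game has finitely many states $s$, actions $a$ and disturbances $d$. Write $x=(s,a,d)$, and let $\mathbb E_x$ average over the next state $s'$. Rewards lie in $[0,R]$, where $R=R_{\max}$. The margin is $g$, and states with $g<0$ are *failure states*. Put
$$\varepsilon=1-\gamma,\qquad H=1/\varepsilon,\qquad G=Kg,\qquad m(x)=\min\{r(x),G(s)\}.$$

The viability kernel $\Omega$ consists of the states from which the controller can avoid failure almost surely against all disturbances. An action at $s\in\Omega$ is *kernel-preserving* if it keeps $s'$ in $\Omega$ for every $d$. Let $\mathcal I$ be the set of triples with such actions. For every other action at $s\in\Omega$, the set $\mathcal J$ contains one triple that can exit $\Omega$.

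A policy $\pi$ selects a pair $(a,d)$ at each state. It is *safe* if its actions on $\Omega$ are kernel-preserving. It is *greedy* for a table $q$ if it selects a maximin pair at each state. Write $V_q(s)=\max_a\min_dq(s,a,d)$. Finally, $Q^*_\Omega$ is the optimal robust task value on $\mathcal I$ when only kernel-preserving actions are allowed.

### 2.2 Two-Timescale Learning

The operators of Rao et al. are
$$\Phi_\pi[y](x)=\varepsilon G(s)+\gamma\min\{G(s),\ \mathbb E_x\,y(s',\pi(s'))\},$$
$$\mathcal T_y[q](x)=\varepsilon m(x)+\gamma\min\{r(x)+\mathbb E_xV_q,\ y(x)\}.$$
Both are monotone $\gamma$-contractions in the supremum norm. Let $y_\pi$ be the fixed point of $\Phi_\pi$. With $\pi_n$ greedy for $Q_n$, the recursion is
$$\begin{aligned}Y_{n+1}&=Y_n+\beta_n\big(\Phi_{\pi_n}[Y_n]-Y_n+\xi^\phi_{n+1}\big),\\ Q_{n+1}&=Q_n+\alpha_n\big(\mathcal T_{Y_n}[Q_n]-Q_n+\xi_{n+1}\big).\end{aligned}\tag{1}$$

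**Assumption 1 (Steps and noise).** The steps are deterministic and lie in $(0,1]$. They satisfy $\sum\alpha_n=\sum\beta_n=\infty$, $\sum(\alpha_n^2+\beta_n^2)<\infty$ and $\alpha_n/\beta_n\to0$. The noises are martingale differences with uniformly bounded conditional variance, possibly zero.

**Assumption 2 (Certification).** There are $\delta,\sigma>0$ such that $g\ge\delta$ on $\Omega$, and $y_\pi\le-K\sigma$ on $\mathcal J$ for every safe $\pi$.

Rao et al. require the second inequality on the whole *fast attractor*: for all bounded complete solutions of $\dot y\in\operatorname{conv}\{\Phi_\pi[y]\}-y$, with $\pi$ ranging over the greedy policies of a nearly safe table. This implies our version, and our examples satisfy theirs. Their thresholds are
$$K^*=\frac{R+RH}{\delta},\qquad \underline K=\frac{\varepsilon R+\kappa}{\gamma\sigma},$$
where $\kappa>0$ is a free separation parameter. Their theorem assumes $K\ge K^*\ge\underline K$.

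**Definition 1 (Unsafe trap).** An *unsafe trap* is a nonempty open set $\mathcal N$ of joint tables, together with a state in $\Omega$ and an action there that is not kernel-preserving, with the following property. Take any steps and noise satisfying Assumption 1, and start (1) at index $n_0$ from $Q_{n_0}\in\mathcal N$ and any $Y_{n_0}$. Then the probability that this action is selected at *every* $n\ge n_0$ tends to one as $n_0\to\infty$, uniformly over compact sets of starting pairs.

## 3 A Game That Sustains an Unsafe Policy

This section defines the game and identifies its learning dynamics as $\gamma\to1$.

### 3.1 The Construction

Let $\ell$ be a large absolute constant, fixed in Lemma 3. Set
$$\lambda=\frac{\ln6}{\ell},\qquad \eta_i=\frac{e^{-\ell-4i}}{37}\quad(1\le i\le200).$$
There is a state *home* and three absorbing states, *haven*, *crash* and *pit*. There are also two *banks* $j\in\{1,2\}$. Each bank has 200 *triggers* $v_{ji}$, a selector $\mathrm{sel}_j$ and a store $\mathrm{sto}_j$.

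| State | Choice | Next-state distribution | Coordinate |
|---|---|---|---|
| home | action *stay* | home | $p_S$ |
| home | action *leave* | $\frac12\,\mathrm{sel}_1+\frac12$ pit | $p_L$ |
| $v_{ji}$ | action *probe* | $\frac25\,\mathrm{sto}_{3-j}+\frac1{80}$ crash $+\frac{47}{80}$ haven | $e_{ji}$ |
| $v_{ji}$ | action *cap* | $\frac1{10}$ crash $+\frac9{10}$ haven | constant $4$ |
| $v_{ji}$ | action *play*, disturbance *stop* | $\frac3{40}$ crash $+\frac{37}{40}$ haven | constant $3$ |
| $v_{ji}$ | action *play*, disturbance *loop* | $\eta_i$ crash $+(1-\eta_i)\,v_{ji}$ | $b_{ji}$ |
| $\mathrm{sel}_j$ | disturbance $i$ | $v_{ji}$ | $z_{ji}$ |
| $\mathrm{sto}_j$ | none | $\lambda\,\mathrm{sel}_j+(1-\lambda)\,\mathrm{sto}_j$ | $h_j$ |

Choices are duplicated as needed to obtain common action and disturbance sets. For an offset $q_0$ and a unit $\theta$, the scaled margins are
$$G(\mathrm{sel}_j)=q_0-4\theta,\qquad G(\text{crash})=q_0-40\theta,\qquad G(\text{pit})=-K,$$
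and $G=K$ elsewhere. The reward is $R$ for *stay*, $\varepsilon q_0$ at haven, and zero elsewhere. We use two instances.

- **Game I:** $q_0=0$ and $\theta=K/40$. Then $g\in\{1,-\frac1{10},-1\}$, and the game depends on neither $K$ nor $\gamma$.
- **Game II:** $q_0=RH$, $\theta=RH/5$ and $K\ge9RH$. Then $|g|\le1$, and the only failure states are crash and pit.

In both instances $K\ge q_0+40\theta$.

**Lemma 1 (Hypotheses).** Let $\gamma\ge0.9$. Both games have $\Omega=\{\text{home},\text{haven}\}$ and satisfy Assumption 2, also in the form of Rao et al., with $\delta=1$ and $\sigma=1/3$. With $\kappa=R$ they satisfy $K^*\ge\underline K$. (Proof in Appendix B.1)

### 3.2 Limiting Dynamics

We write table entries in *danger coordinates*:
$$p=\frac{q_0-q}{\theta}\ \text{ away from home},\qquad p=\frac{q_0-K-2q}{\theta}\ \text{ at home}.$$
The controller now minimizes and the disturbance maximizes.

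The entries at absorbing states, *cap* and *stop* are called *static*. Their nominal values are $q=q_0$ at haven, $q=G$ at crash and pit, and $p=4$ and $p=3$ at *cap* and *stop*. The vector $p$ collects the other coordinates. Put
$$W_{ji}=\min\{e_{ji},4,\max\{3,b_{ji}\}\},\qquad Z_j=\max_iz_{ji},\qquad \psi(h)=0.4h+0.5.$$

For a policy $\pi$, let $\chi_{ji}=1$ if $\pi$ selects *loop* at $v_{ji}$, and $\chi_{ji}=0$ otherwise. In the first case the trigger *fires*. Let $U_j=4+36\chi_{ji}$, where $i$ is the choice at $\mathrm{sel}_j$. Define the target $f(p,\pi)$ by
$$\begin{aligned}
e_{ji}&:\ \psi(h_{3-j}), & b_{ji}&:\ \max\{(1-\eta_i)W_{ji}+40\eta_i,\ 40\chi_{ji}\},\\
z_{ji}&:\ 4+36\chi_{ji}, & h_j&:\ \max\{(1-\lambda)h_j+\lambda Z_j,\ U_j\},\\
p_L&:\ \max\{Z_1,U_1\}, & p_S&:\ \max\{\min\{p_L,p_S\},\ U_1\mathbf 1[\pi\text{ leaves}]\}.
\end{aligned}$$

**Lemma 2 (Approximation).** Let $\iota=(\varepsilon K+R)/\theta\le1$. Suppose that the static entries of $q$ are nominal, that duplicates agree, and that all coordinates of $p$ lie in $[0,40]$. Then for every $\pi$, the danger coordinates of $\mathcal T_{y_\pi}[q]$ are within $C\iota$ of $f(p,\pi)$. The constant $C$ depends only on $\ell$. (Proof in Appendix B.1)

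Let $F(p)$ be the smallest coordinate box containing $f(p,\pi)-p$ for all greedy $\pi$. The limiting dynamics are
$$\dot p\in F(p).\tag{2}$$

The mechanism is as follows. A trigger fires briefly while $b$ passes from 3 to 4. The selector's margin holds $z$ at 4, so the firing lifts $z$ above 4, and $z$ then falls back. The store accumulates the 200 resulting pulses. Its rise starts a new countdown in the other bank, and the banks fire in turn forever.

Truncation passes increases in danger to the joint critic at once, whereas recoveries travel one backup at a time. Since *stay* is one step further from the pulses than *leave*, it always looks worse.

## 4 Trapping Set and Its Stability

We next give a set to which (2) keeps returning, and show that the stochastic recursion inherits this behavior. For $b_{ji}<3$, define the *countdown* $c_{ji}$ by
$$b_{ji}=3-37\eta_i(e^{c_{ji}}-1).$$

**Definition 2 (Trapping set).** Bank 1 is *ready* if:

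1. $c_{11}\in[10,12]$, and $c_{1,i+1}-c_{1i}\in[3,5]$ for $i<200$;
2. $h_2\in[9,11]$, and all $e_{1i}\in[4.05,5]$;
3. $h_1\in[4.8,5.2]$, and all $e_{2i},b_{2i}\in[2.3,2.7]$;
4. all $z_{ji}\in[3.9,4.1]$.

Readiness of bank 2 is defined by exchanging the banks. Let $\mathcal B$ be the compact set where bank 1 is ready and
$$p_L-Z_1\ge e^{-4\ell},\qquad p_S-p_L\ge e^{-4\ell},\qquad p_S\le39.$$
Let $\mathcal O$ be the open set where all coordinates lie in $(0,40)$ and $p_S-p_L>e^{-8\ell}$. On $\mathcal O$, the only greedy action at home is *leave*.

**Lemma 3 (Return).** If $\ell$ is large enough, every solution of (2) from $\mathcal B$ reaches the interior of $\mathcal B$ at some time in $(\ell,3\ell)$, and lies in $\mathcal O$ up to that time. (Proof in Appendix B.2)

**Proposition 1 (Stochastic trapping).** There is an absolute constant $\iota_0\in(0,1]$ such that either game has an unsafe trap, with action *leave*, whenever $\iota\le\iota_0$. (Proof in Appendix B.3)

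## 5 Lower Bounds on the Margin Scale

Put $\gamma_0=1-\iota_0/80$ and $c_0=\iota_0/10$.

**Theorem 1 (No scale suffices).** For every $\gamma\in[\gamma_0,1)$ and every $K\ge K^*$, Game I satisfies the hypotheses in Lemma 1 and has an unsafe trap. The trapped action fails at the next step with probability one and has task return zero. The rejected action is safe forever and has return $RH$.

**Theorem 2 (Absorbing failure).** Let $\gamma\in[\gamma_0,1)$ and $9RH\le K\le c_0RH^2$. Then Game II has absorbing failure states, satisfies the hypotheses in Lemma 1, has $K\ge K^*$, and has an unsafe trap.

*Proof of both theorems.* In Game I, $\iota=40\varepsilon+40R/K\le80\varepsilon\le\iota_0$. In Game II, $\iota=5K/(RH^2)+5\varepsilon\le\iota_0$. Apply Lemma 1 and Proposition 1. The remaining claims follow from the construction. ∎

**Corollary 1 (Every initialization).** In either theorem, let the noise vectors $(\xi^\phi_n,\xi_n)$ be i.i.d. nondegenerate centered Gaussians. For every initialization and all admissible steps, with positive probability the controller selects *leave* at all sufficiently late iterations.

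*Proof.* Fix a compact set of starting pairs for the trap with nonempty interior. Choose $n_0\ge1$ so that the trapping probability from this set is at least $1/2$. The law of $(Q_{n_0},Y_{n_0})$ has full support. ∎

## 6 Convergence When Failure Is Absorbing

This section shows that the order in Theorem 2 is optimal. We need a regularity condition, which holds for $\alpha_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$ with $\frac12<b<a\le1$.

**Assumption 3 (Regular steps).** The ratio $\rho_n=\alpha_n/\beta_n$ satisfies $\rho_{n+1}/\rho_n=1+o(\beta_n)$.

**Theorem 3 (Matching upper bound).** Suppose that all failure states are absorbing, that Assumptions 1–3 hold, and that
$$K\ge\max\{K^*,\ 2RH^2/\sigma\}.$$
From every initialization, almost surely $\pi_n$ is safe for all large $n$ and $Q_n|_{\mathcal I}\to Q^*_\Omega$. (Proof in Appendix B.4)

For fixed $\delta=1$ and $\sigma=1/3$, the worst-case scale for global convergence is therefore $\Theta(RH^2)$.

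For comparison, drop the safety critic and give each failure state the terminal value $G$. The resulting contraction has a fixed point that is nonnegative on $\mathcal I$ and at most $RH-K\sigma$ on $\mathcal J$ (Step 4 of Appendix B.4). This penalty method is safe in the limit once $K\sigma>RH$. In the worst case, the safety critic thus raises the required scale by a factor of order $H$.

## 7 Conclusion and Limitations

The limit-set assumption of Rao et al. cannot be replaced by any lower bound on the margin scale, even one that depends on the game. With absorbing failure and regular steps it can be replaced, at a cost of one factor of the horizon.

**Limitations.** The constants $1-\gamma_0$ and $c_0$ come from a compactness argument and are extremely small. The examples say nothing about $\gamma=0.99$ or about neural implementations, and we give no useful lower bound on the probability in Corollary 1. The construction uses both a disturbance player and random transitions. We do not know whether Theorem 1 holds without a disturbance player.

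## Appendix A: Preliminaries

For a step sequence $a\in\{\alpha,\beta\}$, define the filter $L^a$ by $(L^af)_{n_0}=0$ and
$$(L^af)_{n+1}=(1-a_n)(L^af)_n+a_nf_n.$$
We use four standard facts.

**(A1) Noise.** For either noise sequence, $S_n=\sum_{k=n_0}^{n-1}a_k\xi_{k+1}$ is an $L^2$-bounded martingale and converges almost surely. The filtered noise is $\zeta=S-L^aS$. Hence $\zeta_n\to0$, and Doob's inequality gives
$$\mathbb P\big(\sup_n\|\zeta_n\|>\omega\big)\le C\omega^{-2}\sum_{k\ge n_0}a_k^2.$$

**(A2) Comparison.** Let $\Psi$ be a monotone $\gamma$-contraction with fixed point $z^*$, and let $c\ge0$. Suppose that, from index $n_1$ to $n$, $\|\zeta_k\|\le\omega$ and
$$z_{k+1}\le(1-a_k)z_k+a_k(\Psi z_k+c+\xi_{k+1}).$$
Then
$$z_n\le z^*+\|z_{n_1}-z^*\|\prod_{k=n_1}^{n-1}(1-\varepsilon a_k)+\frac{c+2\omega}{\varepsilon}.$$
Indeed, $E_k=\|(z_k-\zeta_k-z^*)^+\|$ satisfies $E_{k+1}\le(1-\varepsilon a_k)E_k+a_k(c+\gamma\omega)$. The lower bound is symmetric. Applying this first to $Y$, with $\max_\pi\Phi_\pi$ and $\min_\pi\Phi_\pi$, and then to $Q$, shows that the iterates of (1) are almost surely bounded.

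**(A3) Windows.** Suppose that $\sum_{k=n}^l\alpha_kf_k\to0$ as $n\to\infty$, uniformly over windows with $\sum_{k=n}^l\alpha_k\le1$. Then $L^\alpha f\to0$. To see this, sum by parts within each window. The filter weights are monotone and decay geometrically across windows.

**(A4) Inclusions** (Aubin and Cellina, 1984, Chapters 1–2). Let $F$ be upper semicontinuous, with nonempty compact convex values and linear growth. Then solutions of $\dot p\in F(p)$ exist and extend to all positive times. Suppose that uniformly Lipschitz paths $p_k$ converge uniformly, and that the distance from $(p_k(t),\dot p_k(t))$ to the graph of $F$ tends to zero for almost every $t$. Then the limit is a solution.

The map in (2) meets these conditions, because a policy that is not greedy at $p$ is not greedy near $p$.

## Appendix B: Proofs of Theoretical Results

### B.1 Properties of the Game (Sec. 3)

*Proof of Lemma 1.* Every choice at a trigger reaches crash with positive probability, and selectors and stores lead to triggers. So $\Omega=\{\text{home},\text{haven}\}$, $\delta=1$, and $\mathcal J$ consists of *leave*.

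Since $\Phi_\pi[y]\le G$ for all $\pi$ and $y$, every bounded complete fast solution satisfies $y\le G$. This includes each $y_\pi$. Using $G(\mathrm{sel}_1)\le\theta\le K/40$, such a solution therefore satisfies
$$y(\textit{leave})\le\varepsilon K+\tfrac\gamma2\big(G(\mathrm{sel}_1)-K\big)\le\big(\varepsilon-\tfrac{39}{80}\gamma\big)K\le-K/3.$$
Finally, $\underline K=3(1+\varepsilon)R/\gamma<4R<K^*$. ∎

*Proof of Lemma 2.* Let $u$ be $y_\pi$ in danger coordinates, and write $u(s)=u(s,\pi(s))$. Note that $\varepsilon\le\iota/40$. We have $u(\text{crash})=40$ and $u(\text{haven})\le-40$. Also $u\le40$ throughout the banks, because no margin reachable from them is below $q_0-40\theta$.

1. At triggers and stores the minimum in $\Phi_\pi$ is inactive, since $y_\pi\le K$. Thus $u(x)=\gamma\,\mathbb E_xu-\iota'$, where $\iota'=\varepsilon(K-q_0)/\theta\in[0,\iota]$.

2. *Probe*, *cap* and *stop* reach haven with probability above $1/2$, so they have $u\le0$. If *loop* is not selected, it therefore has $u\le40\eta_i$. If it is selected, solving its scalar equation gives $u=40+O(\iota/\eta_i)$.

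3. At a selector, disturbance $i$ has
$$u=4\varepsilon+\gamma\max\{4,u(v_{ji})\}=4+36\chi_{ji}+O(\iota).$$
The scalar equation at the store then gives $u(\mathrm{sto}_j)=U_j+O(\iota)$.

4. In the coordinates used at home, the contribution of pit cancels, and $u(\textit{leave})=U_1+O(\iota)$. The value $u(\textit{stay})$ is $U_1+O(\iota)$ if $\pi$ leaves, and is negative otherwise.

5. In danger coordinates the joint target is $\max\{w(x),u(x)\}+O(\iota)$, where $w(x)$ is the transformed value of $\mathbb E_xV_q$. For $e,b,z,h,p_L,p_S$ respectively, $w$ equals
$$\psi(h_{3-j}),\quad(1-\eta_i)W_{ji}+40\eta_i,\quad W_{ji},\quad(1-\lambda)h_j+\lambda Z_j,\quad Z_1,\quad\min\{p_L,p_S\}.$$

Since $0\le W_{ji}\le4$, substituting Steps 2–4 gives $f$. ∎

### B.2 Return to the Trapping Set (Sec. 4)

*Proof of Lemma 3.* Error terms refer to $\ell\to\infty$ and are uniform over solutions. All targets lie in $[0,40]$, so the coordinates stay in $(0,40)$. Also $\dot h_j\ge-40\lambda$ at all times.

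Call a bank *silent* when none of its loops is greedy. In a silent bank the $z_{ji}$ relax to 4 at unit rate, and $\dot h_j=\lambda(Z_j-h_j)$ while $h_j\ge4.5$. On such an interval starting at $t_0$,
$$h_j(t)=4+(h_j(t_0)-4)\,6^{-(t-t_0)/\ell}+O(\lambda).\tag{3}$$

Suppose that bank 1 is ready at time 0, and put $T_0=1020$. Steps 1–6 show that bank 2 is ready, with all inequalities strict, at a time $\ell+O(1)$.

**1. Bank 2 is silent on $[0,T_0]$.** Let $\mu_i=3+37\eta_i-b_{2i}$. While $b_{2i}<3$, its loop is not greedy, and
$$\dot\mu_i=-\mu_i+(1-\eta_i)(3-e_{2i})^+.\tag{4}$$
Hence $\mu_i\ge0.3e^{-T_0}>37\eta_i$ on $[0,T_0]$ for large $\ell$, so $b_{2i}$ stays below 3.

**2. Each trigger of bank 1 fires once.** On $[0,T_0]$ we have $h_2\ge8.9$. Since $\psi(8.9)=4.06$, all $e_{1i}\ge4.05$. Until $b_{1i}$ reaches 3, it follows $\dot b=3+37\eta_i-b$. It therefore reaches 3 at time $c_{1i}(0)\in[10,1007]$.

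On $[3,4]$, every admissible velocity of $b_{1i}$ is at least $36\eta_i$. So it crosses both endpoints without delay and does not return. On $(3,4)$, *loop* is the unique greedy choice and $\dot b=40-b$. The firing lasts $\ln(37/36)\in(0.027,0.028)$.

**3. Store 1 is charged.** The coordinate $z_{1i}$ begins its firing in $[3.9,4.1]$. It exceeds 4.1 after a time of at most $\ln(36.1/35.9)<0.006$, and ends the firing in $[4.8,5.1]$. It is back in $[4,4.1]$ within a further time $\ln11<2.4$, before the next firing starts.

So the selector uniquely chooses the firing trigger for a time above $1/50$ in each firing, and for a total time above 4. During that time $40-h_1$ decays at unit rate. At other times it grows at rate at most $40\lambda$. Consequently
$$h_1\ge40-36e^{-4}-o(1)>39\quad\text{on }[1008,T_0].$$
In particular, all $e_{2i}(T_0)>4$.

**4. The new countdowns are evenly spaced.** On $[0,10]$ we have $h_1\le5.2$, and so $e_{2i}\le2.7$. By (4), $\mu_i(10)\ge0.29$ and
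$$\mu_i(T_0)\ge0.29\,e^{10-T_0}.$$
All $e_{2i}$ share one target, so $|e_{2i}-e_{2k}|\le0.4e^{-t}$. Equation (4) then gives
$$|\mu_i(T_0)-\mu_k(T_0)|\le0.4(1+T_0)e^{-T_0}+o(1).$$
The ratio of the second bound to the first is below $0.07$ for large $\ell$. Define
$$t_i=T_0+\ell+4i+\ln\mu_i(T_0),\qquad t^*=t_1-11.$$
Then $t_{i+1}-t_i\in(3.9,4.1)$ and $t^*=\ell+O(1)$.

**5. Both banks are silent on $[T_0,t^*]$.** They are silent at $T_0$. Suppose that some loop becomes greedy by $t^*$, and consider the interval up to the first such time.

By (3), $h_1\ge9$ on this interval, so $e_{2i}>4$. By (4), $c_{2i}(t)=t_i-t\ge11$. Hence no loop of bank 2 becomes greedy.

On the same interval $h_2\ge4.7>Z_2$, so $h_2$ decreases. Once $\dot e_{1i}=\psi(h_2)-e_{1i}$ is nonpositive, it therefore remains so. Since $e_{1i}(T_0)>4$, the function $w=\min\{e_{1i},4\}$ is nonincreasing. Initially $b_{1i}>w$. While this holds, $W_{1i}=w$ and
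$$\tfrac{d}{dt}(b_{1i}-w)\ge-(b_{1i}-w).$$
So $b_{1i}>w$ persists, and *play* is not greedy in bank 1. This is a contradiction.

**6. Bank 2 is ready at $t^*$.** By (3), up to $o(1)$,
$$h_1(t^*)\in\big[4+\tfrac{35}6,\ 10\big],\qquad h_2(t^*)\in\big[4+\tfrac56,\ 4+\tfrac76\big].$$
After $T_0$ the stores move at speed $O(\lambda)$, and the other coordinates relax at unit rate. Thus at $t^*$, up to $o(1)$,
$$z_{ji}=4,\qquad e_{2i}=\psi(h_1)\in[4.4,4.5],\qquad b_{1i}=e_{1i}=\psi(h_2)\in[2.4,2.6].$$
Also $c_{21}=11$, and consecutive countdowns differ by a number in $(3.9,4.1)$. Every readiness inequality is strict.

The bank equations are symmetric and do not involve home. Repeating the argument makes bank 1 strictly ready at a time $t^{**}=2\ell+O(1)$.

**7. The controller keeps leaving.** Up to $t^{**}$, all greedy policies give the same $U_1$, except at finitely many times. Indeed, ties at the selector matter only during a firing, and the firing coordinate crosses the maximum of the others at most once. Hence $\dot Z_1=U_1-Z_1$ almost everywhere.

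Let $D_1=p_L-Z_1$ and $D_2=p_S-p_L$. While both are positive,
$$\begin{aligned}\dot D_1&=-D_1+(Z_1-U_1)^+,\\ \dot D_2&=-D_2+\max\{p_L,U_1\}-\max\{Z_1,U_1\}.\end{aligned}$$
Both forcing terms are nonnegative. So $D_1,D_2\ge e^{-7\ell}$ up to $t^{**}$, and the solution stays in $\mathcal O$.

When the last firing of bank 1 ends, $Z_1\ge4.8$. From then until $t^{**}$ we have $U_1=4$. Let $t\in(\ell,3\ell)$ be the length of this interval. Solving the linear equations gives, at $t^{**}$,
$$D_1\ge0.8\,te^{-t},\qquad D_2\ge0.4\,t^2e^{-t},\qquad p_S\le4+36\big(1+t+\tfrac{t^2}2\big)e^{-t}.$$
Thus $D_1,D_2>e^{-4\ell}$ and $p_S<39$. The solution is in the interior of $\mathcal B$. ∎

### B.3 Stochastic Trapping (Sec. 4)

The argument follows the lock-in method of Borkar (2002) and Faure and Roth (2010).

*Proof of Proposition 1.* Let $\Pi^\nu(p)$ be the set of policies that are greedy after $p$ and the constants 3 and 4 are perturbed by at most $\nu$ in each entry. This set is a product over states. Define $F^\nu$ as $F$, but using $\Pi^\nu$ and widening each side of the box by $\nu$. A *$\nu$-solution* is a Lipschitz path with $\dot p\in F^\nu(p)$ almost everywhere until it exits $\mathcal O$.

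**1. For some $\nu>0$, no $\nu$-solution from $\mathcal B$ exits $\mathcal O$.** It suffices to show that each one returns to $\mathcal B$ at a time in $(\ell,3\ell)$ before exiting, since this can be iterated.

Otherwise take counterexamples with $\nu_k\to0$, each stopped at its exit time or at $3\ell$. They are uniformly Lipschitz. Along a subsequence, the stopping times converge and the paths converge uniformly. If $p_k\to p$, then $\Pi^{\nu_k}(p_k)$ eventually contains only policies greedy at $p$. By (A4), the limit path solves (2) up to the limiting stopping time, and it extends beyond that time.

By Lemma 3, this solution lies in the open set $\mathcal O$ until it reaches the interior of $\mathcal B$ at a time in $(\ell,3\ell)$. The limiting stopping time must be later than this. Hence the $k$th path also returns for large $k$, a contradiction.

Fix this $\nu$, and choose $\iota_0$ so that the $O(\iota)$ errors are a small fraction of $\nu$.

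**2. Choice of the open set.** Fix $\gamma$ and $K$ with $\iota\le\iota_0$. On static entries $y_\pi$ does not depend on $\pi$, and $\mathcal T_{y_\pi}$ restricts to a contraction on these entries. Its fixed point is nominal up to $O(\iota)$ in danger coordinates.

Let $\mathcal N$ consist of the tables with $p$ in the interior of $\mathcal B$, static entries close to that fixed point, and duplicates close to each other. Fix a compact set of starting pairs. Below, "small" means smaller than any prescribed fraction of $\nu$ in danger coordinates. We achieve this by choosing, in order, the closeness in $\mathcal N$, a window length $w$, a noise level $\omega$, and $n_0$.

**3. Removing the noise.** By (A1), with probability tending to one, both filtered noises stay below $\omega$ forever. Work on this event. By (A2), the iterates are uniformly bounded.

Let $\zeta$ be the filtered noise of $Q$, and interpolate $Q_n-\zeta_n$ linearly at the times $\tau_n=\sum_{k=n_0}^{n-1}\alpha_k$. The resulting path $p(t)$ has a Lipschitz constant independent of $w$ and $n_0$. For small $w$ and $\omega$, the tables remain in $\mathcal N$ up to time $w$.

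On each window of length $w$, the sum of the $\beta_k$ tends to infinity as $n_0\to\infty$. After time $w$, (A2) therefore keeps the static entries of $Y$ close to their fixed values, and then does the same for $Q$. Duplicate entries have identical safety targets, so their $Y$-values differ by a small amount after time $w$. Their joint targets, and hence their $Q$-values, then also differ by a small amount.

**4. Tracking.** Let $t\ge w$ and $t\in[\tau_n,\tau_{n+1}]$. Every policy used in the preceding window belongs to $\Pi=\Pi^\nu(p(t))$.

Because $\Pi$ is a product over states, the fixed point of $\max_{\pi\in\Pi}\Phi_\pi$ is $y_\pi$ for some $\pi\in\Pi$. The same holds for the minimum. By (A2), up to a small error,
$$\min_{\pi\in\Pi}y_\pi(x)\le Y_n(x)\le\max_{\pi\in\Pi}y_\pi(x)\quad\text{for every }x.$$
The target $\mathcal T_y[q](x)$ depends on $y$ only through $y(x)$, and does so monotonically. It is Lipschitz in both arguments. Lemma 2 now shows that $p(t)$, for $t\ge w$, is a $\nu$-solution starting in $\mathcal B$.

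By Step 1, $p_S-p_L>e^{-8\ell}$ forever. If $4\omega/\theta<e^{-8\ell}$, adding back $\zeta_n$ preserves $p_S>p_L$, so *leave* is selected at every $n\ge n_0$. The closeness of duplicates can likewise be made smaller than this gap. ∎

### B.4 Convergence When Failure Is Absorbing (Sec. 6)

Fix a sample path on which the martingales in (A1) converge. Write
$$V_n=V_{Q_n},\qquad T_n=\mathcal T_{Y_n}[Q_n],\qquad v_n(s)=T_n(s,\pi_n(s))-V_n(s).$$
Part (b) of the next lemma is an analogue of the belief-affirming property of fictitious play (Monderer et al., 1997).

**Lemma 4 (Averaging).** Under Assumptions 1 and 3:

- (a) $L^\alpha L^\beta f-L^\alpha f\to0$ for every bounded sequence $f$;
- (b) $V-L^\alpha(V+v)\to0$.

*Proof.* (a) With $\bar f=L^\beta f$, we have $\alpha_k(f_k-\bar f_k)=\rho_k(\bar f_{k+1}-\bar f_k)$. Sum by parts, using $\rho_k\to0$ and $|\rho_{k+1}-\rho_k|=o(\alpha_k)$. Then apply (A3).

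(b) Fix $w\in(0,1)$, and cut the late indices into blocks with $\sum\beta_k\in[w,2w]$. Implied constants below do not depend on $w$. Consider a block starting at $n$, and let $A=\sum\alpha_k$ over this block.

On the block, $\rho_k$ has total variation $o(\rho_n)$, and $\alpha_k=o(A)$. Summation by parts and convergence of $\sum\beta_k\xi_{k+1}$ show that the partial sums of $\alpha_k\xi_{k+1}$ are $o(A)$. Also $Y_k-Y_n=O(w)$, so $\Delta_k=T_k-Q_k$ satisfies $\Delta_k=\Delta_n+O(w)$. Therefore, on late blocks,
$$Q_k=Q_n+(\tau_k-\tau_n)\Delta_n+O(wA).$$

Fix a state $s$. Let $\varphi(t)$ be the maximin of its lines $Q_n(x)+t\Delta_n(x)$, for $t\in[0,A]$. For $t\in[\tau_k-\tau_n,\tau_{k+1}-\tau_n]$, the line selected by $\pi_k$ is within $O(wA)$ of $\varphi(t)$.

Two lines whose slopes differ by more than $\sqrt w$ are this close only on a set of length $O(\sqrt wA)$. Outside finitely many such sets, the selected slope is within $\sqrt w$ of $\varphi'$. Integrating gives
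$$\sum_{\text{block}}\alpha_kv_k(s)=\varphi(A)-\varphi(0)+O(\sqrt wA).$$
The right side equals the increment of $V(s)$ over the block, up to $O(\sqrt wA)$.

Sum over the blocks in a window with $\sum\alpha_k\le1$. Incomplete blocks contribute $o(1)$. Letting $w\to0$ shows that (A3) applies to $f_k=(V_{k+1}-V_k)/\alpha_k-v_k$. Since $V=L^\alpha(V+v+f)+o(1)$, part (b) follows. ∎

*Proof of Theorem 3.* We bound a one-sided Bellman residual, as Tsitsiklis (2002) does for optimistic policy iteration.

**1. Setup.** By (A2), at each failure state both $Y_n$ and $Q_n$ tend to $G$, so $v_n\to0$ there. Everywhere $T_n\le r+\gamma\mathbb E_xV_n$, so $\limsup Q_n\le RH$ and $\limsup T_n\le RH$.

For $x$ at a non-failure state, put
$$B_n=\varepsilon m+\gamma(r+\mathbb E_xV_n),\qquad X_n=(r+\mathbb E_xV_n-Y_n)^+.$$
Then $T_n=B_n-\gamma X_n$. Let
$$D=\limsup_n\max_x(B_n-Q_n)^+(x),\qquad M=R+RH.$$
The number $D$ is finite, and $\limsup v_n(s)\le D$ for every $s$.

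**2. The residual satisfies $D\le\gamma M$.** The definition of $T_n$ gives $\gamma Y_n(s',\pi_n(s'))\ge V_n(s')+v_n(s')-\varepsilon R$. At a non-failure state $G\ge0$, so
$$\Phi_{\pi_n}[Y_n](x)\ge\min\{0,\ \mathbb E_x(V_n+v_n)-\varepsilon R\}.$$
It follows that
$$\begin{aligned}\big(r+\mathbb E_xV_n-\Phi_{\pi_n}[Y_n]\big)^++\mathbb E_xv_n&\le\max\{\mathbb E_xv_n,\ r+\mathbb E_x(V_n+v_n),\ r+\varepsilon R\}\\&\le\max\{D,M\}+o(1).\end{aligned}$$

By (A1), $Y=L^\beta(\Phi_\pi[Y])+o(1)$. Also $V=L^\beta V+o(1)$, because $V$ moves by $o(1)$ on windows with bounded $\sum\beta_k$. Convexity of the positive part gives
$$X\le\max\{D,M\}-L^\beta\mathbb E_xv+o(1).$$
Now use $Q=L^\alpha T+o(1)$ and both parts of Lemma 4:
$$\begin{aligned}Q&\ge\varepsilon m+\gamma r+\gamma\,\mathbb E_xL^\alpha(V+v)-\gamma\max\{D,M\}-o(1)\\&=B-\gamma\max\{D,M\}-o(1).\end{aligned}$$
Hence $D\le\gamma\max\{D,M\}$, which forces $D\le\gamma M$.

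**3. Lower bound on $\mathcal I$.** On $\mathcal I$ we have $m,r\ge0$, and all successors lie in $\Omega$. On $\Omega$, $V_n\ge\min_{\mathcal I}Q_n$. Step 2 gives $\min_{\mathcal I}Q_n\ge\gamma\min_{\mathcal I}Q_n-\gamma M-o(1)$. Thus
$$\liminf_n\min_{\mathcal I}Q_n\ge-\gamma MH.$$

**4. Upper bound on $\mathcal J$.** Let $q^\circ\le0$ solve $q^\circ(x)=\gamma\,\mathbb E_xV_{q^\circ}$ at non-failure states, with $q^\circ=G$ at failure states. By (A2), $\limsup Q_n\le q^\circ+RH$.

The set $\{V_{q^\circ}=0\}$ contains $\Omega$. It contains no failure state, and the controller can remain in it, so it equals $\Omega$. A greedy policy $\pi^\circ$ for $q^\circ$ is therefore safe.

Moreover $\Phi_{\pi^\circ}[q^\circ]\ge q^\circ$, so $q^\circ\le y_{\pi^\circ}$. Assumption 2 gives
$$\limsup_n Q_n\le RH-K\sigma\quad\text{on }\mathcal J.$$

**5. Conclusion.** We have $RH+\gamma MH=RH(H+\gamma)<2RH^2\le K\sigma$. By Steps 3 and 4, every entry in $\mathcal I$ eventually exceeds every entry in $\mathcal J$. From then on $\pi_n$ is safe, and $V_n$ on $\Omega$ is the maximin over kernel-preserving actions.

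Applying (A2) on $\mathcal I$ gives $\liminf Y_n\ge K\delta\ge R+RH$. So $X_n\to0$ on $\mathcal I$, where also $m=r$. Hence $T_n=r+\gamma\mathbb E_xV_n+o(1)$ on $\mathcal I$. A last application of (A2) gives $Q_n|_{\mathcal I}\to Q^*_\Omega$. ∎
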